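# On the unsolvability of global minimization for coercive functions of two variables with finitely many stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filled function methods for unconstrained global minimization need a bounded domain that contains a global minimizer. We determine when such a domain can be computed for objective functions that are polynomials, with rational coefficients, in $x_i$, $\sin(x_i^j)$ and $\cos(x_i^j)$, $j\ge 0$. If the function is assumed to be coercive and to have finitely many local minimizers, then an algorithm exists for one variable and for no larger number of variables. In two variables, even for coercive functions with finitely many stationary points, no algorithm can distinguish the case where the origin is the only stationary point from the case where some point has a value lower by at least 1. Randomized stopping rules fail as well. If only coercivity is assumed, the problem is unsolvable already in one variable. The proof also gives an undecidability theorem of Richardson's type in one variable without nested sines.

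**Key Words:** Unconstrained continuous global minimization, coercive function, filled function method, undecidability, stopping rule.

## 1 Introduction

A method for continuous global optimization has to escape from local minimizers, and it has to know when to stop. The filled function method [4, 5, 8] escapes by minimizing an auxiliary function in a bounded domain $\Omega$ that contains the global minimizers of the objective function $f$. It is usually studied under hypotheses of the following kind.

**Assumption 1** $f$ is coercive, *i.e.*, $f(x)\to+\infty$ as $\|x\|\to\infty$.

**Assumption 2** $f$ has finitely many local minimizers in $\mathbb R^n$.

Assumption 1 is the global convexity of Ge and Qin [5], and it guarantees that $\Omega$ exists. Finiteness is often required only inside $\Omega$, whereas Assumption 2 requires it in the whole space.

Zhu [17] deduced from Matiyasevich's theorem [9] that unconstrained global minimization is undecidable, and for this reason moved the method to a box. His proof uses the functions $P(x)^2+\sum_i\sin^2\pi x_i$, which need not satisfy either assumption. It also needs as many variables as an unsolvable diophantine equation, and the best bounds known to us are eight or nine [15]. So it leaves open whether an algorithm can pass from $\mathbb R^n$ to a box for the functions to which the filled function method is meant to apply.

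Richardson [13] and Wang [16] obtained undecidability results for elementary functions of one variable. Laczkovich [7] showed that the ring generated by the integers, $x$, $\sin x^j$ and $\sin(x\sin x^j)$ is enough. These constructions place sines inside sines, and they provide neither coercivity nor finitely many minimizers. The closest results on finiteness concern integer unknowns. Matiyasevich [10] constructed undecidable exponential diophantine equations with at most one solution, and the polynomial version was recently announced in [11]. Our theorems use [10] and do not depend on [11].

We consider the following functions, in which sines are not nested.

**Definition 1** $\mathcal S_n$ is the set of functions on $\mathbb R^n$ given as polynomials with rational coefficients in $x_i$, $\sin(x_i^j)$ and $\cos(x_i^j)$, where $1\le i\le n$ and $j=0,1,2,\dots$. The value $j=0$ supplies the constants $\sin 1$ and $\cos 1$.

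The table shows whether an algorithm can find a box containing a global minimizer of a given $f\in\mathcal S_n$.

| Hypotheses on $f\in\mathcal S_n$ | $n=1$ | $n\ge2$ |
|---|---|---|
| Assumption 1 | no (Theorem 7, Corollary 1) | no |
| Assumptions 1 and 2 | yes (Theorem 1) | no (Theorem 8, Corollary 1) |

The main result is Theorem 8. Its central ingredient is a way to store any fixed number of arbitrary integers in one real number $x$, so that they can be read back from $x$ and the values $\sin x^j$, $\cos x^j$. Fractional parts of polynomials have also been used to obtain undecidable first order theories by Konieczny [6]. Here only one real quantifier is available.

Section 2 gives the algorithm for one variable. Section 3 constructs an undecidable polynomial inequality that always has finitely many integer solutions. Section 4 defines coding phases and uses them to turn this inequality into a coercive function. Section 5 constructs two classes of coding phases, and Section 6 proves the unsolvability results.

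Throughout, $\|\cdot\|$ is the Euclidean norm and the natural numbers include 0.

## 2 Solvability of the problem in one variable

**Problem 1** Given $f\in\mathcal S_n$ satisfying Assumptions 1 and 2, find a box with rational corners that contains a global minimizer of $f$.

An algorithm for Problem 1 is not required to check the assumptions. Once a box is known, a Lipschitz constant of $f$ on it can be computed, and a grid search gives the global minimal value to any prescribed accuracy.

**Theorem 1** There is an algorithm which, given $f\in\mathcal S_1$ satisfying Assumptions 1 and 2, finds an interval containing all global minimizers of $f$.

**Proof.** By Euler's formulas we can write

$$f(x)=P_0(x)+\sum_{\phi\in\Phi}P_\phi(x)e^{i\phi(x)}.$$

Here $\Phi=-\Phi$ is a finite set of nonzero integer polynomials without constant term, $P_0$ is a real polynomial, and the $P_\phi$ are nonzero polynomials with $P_{-\phi}=\overline{P_\phi}$. All coefficients lie in $\mathbb Q(i)[e^i,e^{-i}]$. Since $e^i$ is transcendental, we can decide which of them vanish.

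Let $b$ be the largest degree of the $P_\phi$, $\phi\in\Phi$, with $b=0$ if $\Phi$ is empty. We claim that $\deg P_0>b$. For empty $\Phi$ this follows from Assumption 1.

Suppose that $\Phi$ is not empty and $\deg P_0\le b$. Put $\mu=\max_\phi(\deg P_\phi+\deg\phi-1)\ge b$. As $x\to+\infty$,

$$f'(x)=x^\mu\big(T(x)+O(1/x)\big),\qquad T(x)=\sum_{\phi\in\Phi}c_\phi e^{i\phi(x)},$$

where $T$ is real and bounded, and not all $c_\phi$ are zero.

For a nonconstant real polynomial $\psi$, integration by parts shows that $\int_0^Xe^{i\psi(x)}dx$ is bounded. So on $[0,\infty)$ the function $T$ has mean value 0, and $T^2$ has mean value $\sum|c_\phi|^2>0$. If $\liminf T\ge0$ or $\limsup T\le0$, then $|T|$, and hence $T^2$, would have mean value 0. Thus $f'$ takes both signs at arbitrarily large $x$, and $f$ has infinitely many local minimizers. This contradicts Assumption 2 and proves the claim.

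Let $cx^k$ be the leading term of $P_0$. By the claim we can compute $C$ such that $|f(x)-cx^k|\le C|x|^{k-1}$ for $|x|\ge1$. By Assumption 1, $k$ is even and $c>0$. Hence we can compute $r$ such that $f(x)>f(0)$ for $|x|\ge r$. $\square$

## 3 An undecidable inequality with finitely many integer solutions

Fix a set $H$ of natural numbers that is recursively enumerable but not recursive.

**Theorem 2 ([10])** There is a polynomial $Q(m,u,v,w_1,\dots,w_r)$ with integer coefficients such that the system

$$Q(m,u,v,w)=0,\qquad v=2^u$$

has exactly one solution $(u,v,w)$ in natural numbers if $m\in H$, and none if $m\notin H$.

We remove the exponential while keeping the number of solutions finite. The passage from a relation of exponential growth to exponentiation is due to J. Robinson [14], and its relevance to finite solution sets is known from [10]. The relation that we use comes from the continued fraction of $\tan1$. Put

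$$E(k,p,q)=2kq\,(q\tan1-p)-1.$$

**Lemma 1** Let $k\ge16$ be an integer.

(1) There are coprime positive integers $p,q$ with $|E(k,p,q)|\le3/35$.

(2) If $p,q$ are coprime natural numbers and $|E(k,p,q)|\le1/2$, then $2^{k/2}\le q\le(4k)^{4k}$ and $p<2q$.

**Proof.** We use the classical expansion $\tan1=[1;1,1,3,1,5,1,7,\dots]$ and standard properties of continued fractions [12]. The partial quotient $b_i$ equals $i$ for odd $i$, and equals 1 for even $i$. The convergents $p_i/q_i$ below $\tan1$ are those with even $i$. For them,

$$i+1=b_{i+1}<\frac1{q_i(q_i\tan1-p_i)}<b_{i+1}+2=i+3. \tag{1}$$

Taking $i=2k$ gives $|E|<3/(2k+3)$, which proves the first assertion.

Under the hypotheses of the second assertion,

$$\frac1{4k}\le q(q\tan1-p)\le\frac3{4k}<\frac12 .$$

So $q\ge1$ and $p<2q$. By Legendre's criterion, $(p,q)=(p_i,q_i)$ for some even $i$. By (1), $i+1<4k$ and $i>4k/3-3\ge k$. Finally, the recurrence $q_j=b_jq_{j-1}+q_{j-2}$ gives $2^{i/2}\le q_i\le(i+1)^i$. $\square$

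We also need the following facts on Pell's equation [2, 14]. For an integer $A\ge2$, the solutions of $X^2-(A^2-1)Y^2=1$ in natural numbers are given by $X_j+Y_j\sqrt{A^2-1}=(A+\sqrt{A^2-1})^j$, $j\ge0$. They satisfy

$$Y_j\equiv j \pmod{A-1},\qquad X_j-(A-2)Y_j\equiv2^j\pmod{4A-5}, \tag{2}$$

and $(2A-1)^{j-1}\le Y_j\le(2A)^{j-1}$ for $j\ge1$.

**Theorem 3** There are an integer $\nu\ge2$ and a polynomial $P(m,z_1,\dots,z_\nu)$, which is a sum of squares of polynomials with coefficients in $\mathbb Z[\sin1,\cos1]$, with the following properties. For every natural number $m$, the set

$$V_m=\{z\in\mathbb Z^\nu:P(m,z)<4\}$$

is finite. If $m\notin H$, it is empty. If $m\in H$, it contains a point with $P(m,z)\le1$.

**Proof.** Write $A=4q+2$, and consider the following conditions on natural numbers:

(a) $Q(m,u,v,w)=0$;

(b) $p\alpha-q\beta=1$, $\ \alpha\le q$, $\ p'\alpha'-q'\beta'=1$, $\ \alpha'\le q'$;

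(c) $X^2-(A^2-1)Y^2=1$, $\ Y\le q'$, $\ Y\equiv u\pmod{A-1}$;

(d) $X-(A-2)Y\equiv v\pmod{4A-5}$, $\ v\le4A-6$.

We rewrite them as polynomial equations in integers. Each congruence is expressed with its quotient. Each inequality, including the nonnegativity of the unknowns above, is expressed with a sum of four squares. A solution of (a)–(d) then extends in at least one and at most finitely many ways. Let $z$ list all the unknowns, let $\Sigma(m,z)$ be the sum of the squares of the equations, and put

$$P=4\Sigma+\big(8\cos1\cdot E(2u+16,p,q)\big)^2+\big(8\cos1\cdot E(q,p',q')\big)^2 .$$

Suppose that $z\in V_m$. Then $\Sigma=0$, so (a)–(d) hold. Since $\cos1>1/2$, both values of $E$ have modulus less than $1/2$. Two applications of Lemma 1 give

$$2^{u+8}\le q\le(8u+64)^{8u+64},\qquad 2^{q/2}\le q'\le(4q)^{4q}. \tag{3}$$

By (c), $(X,Y)=(X_j,Y_j)$ for some $j$. If $j\ge A-1$, then $Y\ge(8q+3)^{4q}>q'$, which is excluded. So $j$ and $u$ are both less than $A-1$, and (2) gives $j=u$. Since $2^u<4A-5$, condition (d) gives $v=2^u$.

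Hence $m\in H$, and $(u,v,w)$ is the unique solution in Theorem 2. By (3), Lemma 1, (b) and (c), the remaining unknowns of (a)–(d) are bounded in terms of $u$. Thus $V_m$ is finite, and it is empty if $m\notin H$.

Now let $m\in H$, and take the solution $(u,v,w)$ of Theorem 2. Choose $(p,q)$ by the first assertion of Lemma 1 with $k=2u+16$. Then $q\ge256$, and we choose $(p',q')$ in the same way with $k=q$. Inequalities (3) hold, and (b) is solvable. Take $(X,Y)=(X_u,Y_u)$. Since

$$u\log_2(2A)\le(\log_2q-8)(\log_2q+4)\le(\log_2q)^2\le q/2,$$

we have $Y\le(2A)^u\le q'$. So (c) and (d) hold, and $P\le2(24/35)^2<1$. $\square$

## 4 Definition of coding phases and construction of coercive functions

Let $K$ be a ring generated over $\mathbb Q$ by finitely many computable real numbers. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be polynomials on $\mathbb R^n$ with coefficients in $K$ and with $\varphi(0)=0$. We call them phases. Denote by $\mathcal R(K,\varphi)$ the set of polynomials over $K$ in $x_1,\dots,x_n$, $\sin\varphi_j(x)$ and $\cos\varphi_j(x)$.

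**Definition 2** The phases $\varphi$ *code* $\mathbb Z^\nu$ if there are a positive integer $M$ and homogeneous polynomials $G_0,\dots,G_\nu\in\mathbb Z[a_1,\dots,a_D]$ of a common degree $d\ge1$ with the following property. For every $z\in\mathbb Z^\nu$ and every real $Z\ge\max\{2,\|z\|\}$, there are $x\in\mathbb R^n$ and $a\in\mathbb Z^D$ such that

(1) $\|x\|\le Z^M$ and $\|\varphi(x)-2\pi a\|\le1/Z$;

(2) $G_0(a)=1$ and $G_i(a)=z_i$ for $i=1,\dots,\nu$.

The numbers $G_i(a)$ are integers for every lattice point $a$. So no second layer of sines is needed to test their integrality. Homogeneity, together with the equation $G_0(a)=1$, will allow us to avoid the constant $\pi$.

The next lemma evaluates a polynomial at a point of $2\pi\mathbb Z^D$ nearest to $\varphi(x)$. The use of a dominating polynomial in the error term follows Richardson [13].

**Lemma 2** Given a nonconstant $R\in K[w_1,\dots,w_D]$ and a positive integer $M$, one can compute $h\in\mathcal R(K,\varphi)$ and an integer $C\ge2$ such that the following holds. If $a\in\mathbb Z^D$ and $s=\varphi(x)-2\pi a\in[-\pi,\pi]^D$, then

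$$h(x)\ge R(2\pi a).$$

If moreover $Z\ge2$, $\|x\|\le Z^M$ and $\|s\|\le1/Z$, then $h(x)\le R(2\pi a)+C/Z$.

**Proof.** Put $\Delta=\deg R\cdot\max_j\deg\varphi_j$ and $l=M\Delta+1$. Let $\psi$ be the Taylor polynomial of $\arcsin$ of degree $2l-1$, which has rational coefficients. By Taylor's theorem, $|\psi(\sin t)-t|\le C_1|t|^{2l}$ on $[-\pi,\pi]$, with a computable $C_1$. Define

$$\hat w_j(x)=\varphi_j(x)-\psi(\sin\varphi_j(x)),\qquad \sigma(x)=\sum_{j=1}^D\big(1-\cos\varphi_j(x)\big).$$

Then $|\hat w_j(x)-2\pi a_j|\le C_1|s_j|^{2l}$, and $2\pi^{-2}\|s\|^2\le\sigma(x)\le\|s\|^2$.

The segment from $\hat w(x)$ to $2\pi a$ lies within a computable constant distance of $\varphi(x)$. On this segment, therefore, $\|\nabla R\|$ is at most a computable multiple of $(1+\|x\|^2)^\Delta$. So we can compute a positive integer $C_2$ such that

$$|R(\hat w(x))-R(2\pi a)|\le C_2(1+\|x\|^2)^\Delta\sigma(x)^l .$$

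Let $h=R(\hat w)+C_2(1+\|x\|^2)^\Delta\sigma^l$. The first assertion follows. Under the additional hypotheses,

$$h(x)-R(2\pi a)\le2C_2(2Z^{2M})^\Delta Z^{-2l}=2^{\Delta+1}C_2Z^{-2},$$

so we may take $C=2^{\Delta+1}C_2$. $\square$

**Theorem 4** Let $\nu$ be as in Theorem 3. Suppose that $\sin1,\cos1\in K$ and that $\varphi$ codes $\mathbb Z^\nu$. Then from $m$ one can compute $g_m\in\mathcal R(K,\varphi)$ such that

(1) $g_m(x)-\|x\|^2$ is bounded below on $\mathbb R^n$;

(2) $g_m(0)\ge1$;

(3) if $m\notin H$, then $g_m(x)\ge1+\|x\|^2$ for all $x$;

(4) if $m\in H$, then $g_m(x)\le-1-\|x\|^2$ for some $x$.

**Proof.** Let $G=(G_0,\dots,G_\nu)$, $d$ and $M$ be as in Definition 2. Suppose that $P$ is a sum of squares of polynomials of degree at most $k$. Then $\tilde P(z_0,z)=z_0^{2k}P(m,z/z_0)$ is a nonnegative form of degree $2k$. Choose rational numbers $\rho,\rho'$ with

$$0.9\le\rho(2\pi)^d\le1,\qquad 1\le\rho'(2\pi)^{2kd}\le1.1,$$

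and put

$$R_0(w)=16(\rho G_0(w)-1)^2+\rho'\tilde P(G(w)),\qquad R(w)=\Big(1+\sum_{i=1}^\nu G_i(w)^2\Big)^M\big(R_0(w)-4\big).$$

Let $a\in\mathbb Z^D$ and $z=(G_1(a),\dots,G_\nu(a))$. If $G_0(a)\ne1$, then $R_0(2\pi a)\ge16(0.8)^2>4$. If $G_0(a)=1$, then by homogeneity

$$P(m,z)\le R_0(2\pi a)\le0.16+1.1P(m,z). \tag{4}$$

Hence $R(2\pi a)\ge0$ unless $G_0(a)=1$ and $z\in V_m$. In that case $R(2\pi a)\ge-4(1+(2\pi)^{2d}\|z\|^2)^M$. Since $V_m$ is finite, $R$ is bounded below on $2\pi\mathbb Z^D$.

Take $h$ and $C$ from Lemma 2, and define

$$g_m(x)=1+\|x\|^2+4C^{2M}h(x).$$

The function $h$ is bounded below, and it is nonnegative if $m\notin H$. This proves properties 1 and 3. At $x=0$ we have $a=0$ and $G_0(a)=0$, so $h(0)\ge0$. This proves property 2.

Let $m\in H$, and take $z$ with $P(m,z)\le1$. Apply Definition 2 with $Z=C(1+\|z\|^2)^{1/2}$ to obtain $x$ and $a$. By (4), $R_0(2\pi a)\le2$. So Lemma 2 gives

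$$h(x)\le-2(1+\|z\|^2)^M+1\le-(Z/C)^{2M}.$$

Thus $4C^{2M}h(x)\le-4Z^{2M}\le-2(1+\|x\|^2)$, which proves property 4. $\square$

**Remark 1** By [9] and the four squares theorem, there is an integer polynomial $Q_0(m,z)$ that has an integer zero $z$ exactly when $m\in H$. The proof above applies to $P=4Q_0^2$, with $\nu$ now the number of unknowns of $Q_0$. It gives properties 2–4 without requiring $\sin1,\cos1\in K$, because the finiteness of $V_m$ was used only for property 1. The single-fold representation announced in [11] would give property 1 without these constants as well.

## 5 Two classes of coding phases

### 5.1 Powers of one variable

Fix $\nu\ge1$. In this subsection the constants implied by $\ll$ and $\asymp$ depend only on $\nu$. Put

$$B=16(\nu+1),\qquad j_0=8B+5,\qquad J=\{j_0+8t:0\le t<B\},\qquad W=\prod_{j\in J}j(j+2).$$

All elements of $J$ are odd, and the largest is $2j_0-13$.

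We shall take $x$ very close to a rational number $p/q$. Near that point the curve of powers of $x$ almost coincides with its tangent line, and the lattice points near this line can be described explicitly. The first lemma provides $p$ and $q$.

**Lemma 3** For every sufficiently large multiple $N$ of $W$ there are coprime positive integers $p\asymp N^3$ and $q\asymp N^2$, both prime to $W$, such that $X=p/q$ satisfies

$$|X^2-2\pi q|\ll N^{-5/4},\qquad |X^3-2\pi p|\ll N^{-1/4}.$$

**Proof.** The convex function $F(t)=\sqrt{2\pi}\,t^{3/2}-Nt$, $t\ge0$, has its minimum at $t_0=2N^2/(9\pi)$. We have $F(t_0)=-Nt_0/3$, and $F''\asymp1/N$ on $[t_0,2t_0]$.

Choose an integer $r\equiv1\pmod W$ with $0\le r-F(t_0)\le W$, and choose $t_1\ge t_0$ with $F(t_1)=r$. Then $|r|\asymp N^3$ and $t_1-t_0\ll N^{1/2}$. On the interval $I=[t_1,t_1+N^{1/4}]$ we have $0\le F'\ll N^{-1/2}$, and therefore $|F-r|\ll N^{-1/4}$.

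Let $\omega$ be the number of distinct prime factors of $rW$. By inclusion and exclusion, $I$ contains at least $N^{1/4}2^{-\omega}-2^\omega$ integers prime to $rW$. The divisor bound gives $2^\omega\ll N^{1/10}$, so for large $N$ there is such an integer $q$.

Put $p=Nq+r$. Then $p\equiv1\pmod W$ and $\gcd(p,q)=\gcd(r,q)=1$. Moreover

$$|p-\sqrt{2\pi}\,q^{3/2}|=|r-F(q)|\ll N^{-1/4}.$$

So $|X-\sqrt{2\pi q}|\ll N^{-9/4}$, which gives the first estimate. The second follows from $X^3-2\pi p=X(X^2-2\pi q)$. $\square$

**Lemma 4** Let $0<q<p$ be coprime integers, and let $\Lambda(y)=\sum_{l=0}^{15}p^lq^{15-l}y_l$. Suppose that $y\in\mathbb R^{16}$ satisfies $\Lambda(y)=0$, and that $c$ is an integer with $|c|\le p^{15}$. Then there is $b\in\mathbb Z^{16}$ with $\Lambda(b)=c$ and $|b_l-y_l|\le p+1$ for all $l$.

**Proof.** The coefficients of $\Lambda$ have no common factor, so $\Lambda(b^0)=c$ for some $b^0\in\mathbb Z^{16}$. Let $e_0,\dots,e_{15}$ be the unit vectors. The point $y'=y+cp^{-15}e_{15}$ also satisfies $\Lambda(y')=c$.

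The fifteen vectors $pe_l-qe_{l+1}$ form a basis of the real kernel of $\Lambda$. Expand $y'-b^0$ in this basis, round each coefficient to a nearest integer, and add the resulting vector to $b^0$. This gives $b\in\mathbb Z^{16}$ with $\Lambda(b)=c$ and $|b_l-y'_l|\le(p+q)/2\le p$. Since $|y_l'-y_l|\le1$, the lemma follows. $\square$

**Theorem 5** The phases $x^2$, $x^3$ and $x^j$, $x^{j+2}$ for $j\in J$ code $\mathbb Z^\nu$.

**Proof.** Write $a_k$ for the coordinate of $a$ that belongs to the phase $x^k$. For $j\in J$ put

$$L_j(a)=(j+2)a_3^2a_j-ja_2^2a_{j+2}.$$

For $0\le i\le\nu$ and $0\le l\le7$ put $j(i,l)=j_0+128i+16l$. The numbers $j(i,l)$ and $j(i,l)+8$ together run through $J$ exactly once. Define

$$G_i(a)=\sum_{l=0}^7\Big(a_3^{\,l}a_2^{\,15-l}L_{j(i,l)+8}(a)-a_3^{\,l+8}a_2^{\,7-l}L_{j(i,l)}(a)\Big). \tag{5}$$

These are integer forms of degree 18.

Let $z\in\mathbb Z^\nu$ and $Z\ge\max\{2,\|z\|\}$, and put $z_0=1$. Let $N$ be the least multiple of $W$ above $c_0Z^4$, where $c_0$ is a large constant depending only on $\nu$. Take $p,q$ and $X\asymp N$ from Lemma 3, and set $a_2=q$, $a_3=p$. Then $q<p$ and $|z_i|\le p^{15}$.

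*Step 1: the values of $L_j$.* Put $y_j=p^2X^j/\pi$ for $j\in J$. Since $q^8y_{j+8}=p^8y_j$, the right side of (5) vanishes when each $L_j(a)$ is replaced by $y_j$. For each $i$, apply Lemma 4 with $c=z_i$ to the vector

$$\big(y_{j(i,0)+8},\dots,y_{j(i,7)+8},-y_{j(i,0)},\dots,-y_{j(i,7)}\big).$$

Different $i$ involve disjoint subsets of $J$. We obtain integers $\ell_j$, $j\in J$, with $|\ell_j-y_j|\le p+1$, such that the equations $L_j(a)=\ell_j$ imply $G_i(a)=z_i$ for $i=0,\dots,\nu$.

*Step 2: the lattice point.* Let $u_k(\xi)=(X^k+kX^{k-1}\xi)/(2\pi)$ be the linear approximation of $(X+\xi)^k/(2\pi)$. Since $q^2X^2=p^2$, for every $\xi$ we have

$$(j+2)p^2u_j(\xi)-jq^2u_{j+2}(\xi)=y_j. \tag{6}$$

The integers $(j+2)p^2$ and $jq^2$ are coprime, because $j$ is odd and $p,q,W$ are pairwise coprime. Hence the equation

$$(j+2)p^2a_j-jq^2a_{j+2}=\ell_j \tag{7}$$

has integer solutions, and their components $a_{j+2}$ fill a residue class modulo $(j+2)p^2$. Let $\Xi_j$ be the set of real $\xi$ for which $u_{j+2}(\xi)$ is an integer in this class. It is an arithmetic progression, infinite in both directions, with difference

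$$2\pi p^2X^{-j-1}\asymp N^{5-j}.$$

Let $\xi_{j_0}$ be a point of $\Xi_{j_0}$ nearest to 0. Successively, let $\xi_{j+8}$ be a point of $\Xi_{j+8}$ nearest to $\xi_j$. For $j\in J$ set $a_{j+2}=u_{j+2}(\xi_j)$, and let $a_j$ be the integer determined by (7). Then $L_j(a)=\ell_j$, so the second property of Definition 2 holds. By (6) and (7),

$$|a_j-u_j(\xi_j)|=\frac{|\ell_j-y_j|}{(j+2)p^2}\ll N^{-3}.$$

*Step 3: the real point.* Let $\xi$ be the last of the points $\xi_j$, and put $x=X+\xi$. Summing the differences of the progressions gives

$$|\xi|\ll N^{5-j_0},\qquad |\xi-\xi_j|\ll N^{-3-j}\quad(j\in J).$$

The slopes of $u_j$ and $u_{j+2}$ are $\ll N^{j+1}$. Hence $|u_k(\xi)-a_k|\ll N^{-2}$ for $k=j,j+2$. For these exponents $k-2\le2j_0-13$, so

$$|x^k-2\pi u_k(\xi)|\ll N^{k-2}\xi^2\ll N^{(2j_0-13)+(10-2j_0)}=N^{-3}.$$

For $k=2,3$ we have $|x^k-X^k|\ll N^{7-j_0}$, and Lemma 3 applies.

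Altogether $\|\varphi(x)-2\pi a\|\ll N^{-1/4}$, which is at most $1/Z$ if $c_0$ is large enough. Finally $|x|\ll Z^4$ and $Z\ge2$, so $|x|\le Z^M$ for some $M$ depending only on $\nu$. $\square$

### 5.2 Linear phases in two variables

In many test functions of global optimization the arguments of the sines are linear. With algebraic frequencies, two variables are enough for a coding. The construction uses the classical fact that suitable multiples of the powers of a Pisot number are close to integers.

**Theorem 6** Let $\theta$ be a real algebraic integer of degree $d\ge\max\{\nu,2\}$. The phases $\theta^jx_1$ and $\theta^jx_2$, $0\le j<d$, code $\mathbb Z^\nu$.

**Proof.** Let $\chi$ be the minimal polynomial of $\theta$, and put $c=1/\chi'(\theta)$. By Euler's lemma, $c\,\mathbb Z[\theta]$ is the dual lattice of $\mathbb Z[\theta]$ for the trace form. Hence

$$v(\gamma)=\big(\mathrm{Tr}(c\gamma\theta^j)\big)_{0\le j<d}$$

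is a group isomorphism from $\mathbb Z[\theta]$ onto $\mathbb Z^d$. Let $|\gamma|'$ be the largest modulus of the images of $\gamma$ under the $d-1$ embeddings of $\mathbb Q(\theta)$ other than the identity. Then $|v_j(\gamma)-c\gamma\theta^j|\ll|\gamma|'$. Here and below the constants depend only on $\theta$.

Write $a=(v(\alpha),v(\beta))$. Let $T_\alpha$ be the matrix of multiplication by $\alpha$ in the basis $1,\theta,\dots,\theta^{d-1}$, and let $[\beta]$ be the coordinate vector of $\beta$. Put $G_0(a)=\det T_\alpha$, and let $G_1(a),\dots,G_\nu(a)$ be the first $\nu$ entries of $\mathrm{adj}(T_\alpha)[\beta]$. These are integer forms of degree $d$.

By Dirichlet's unit theorem, $\mathbb Z[\theta]$ contains a unit $\eta>1$ of norm 1 with $\rho=|\eta|'<1$. Given $z$ and $Z$, take

$$\alpha=\eta^k,\qquad\beta=\eta^k\sum_{i=1}^\nu z_i\theta^{i-1},\qquad x=2\pi c\,(\alpha,\beta).$$

Then $G_0(a)=1$ and $G_i(a)=z_i$. Moreover $\|\varphi(x)-2\pi a\|\ll\rho^kZ$ and $\|x\|\ll\eta^kZ$. Some $k\ll\log Z$ makes the first quantity at most $1/Z$, and then $\|x\|\le Z^M$ for a constant $M$. $\square$

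## 6 Unsolvability of the problem and its consequences

### 6.1 Unsolvability

**Theorem 7** (1) No algorithm can distinguish, for coercive $f\in\mathcal S_1$, the case $\min f\ge1$ from the case $\min f\le-1$.

(2) In the ring generated by the integers, $x$, $\sin x^j$ and $\cos x^j$, $j\ge1$, it is undecidable whether a function takes a negative value, and whether it has a real zero.

**Proof.** Apply Theorem 4 to the phases of Theorem 5, with $K=\mathbb Q[\sin1,\cos1]$. The functions $g_m$ belong to $\mathcal S_1$ and are coercive. They satisfy $\min g_m\ge1$ for $m\notin H$, and $\min g_m\le-1$ for $m\in H$. This proves the first assertion.

For the second, use Remark 1 with $K=\mathbb Q$, and multiply $g_m$ by a positive common denominator. The resulting function is positive at 0. It takes a negative value exactly when $m\in H$, and it has a zero exactly when $m\in H$. $\square$

Compared with Laczkovich's theorem [7], the second assertion removes the nested sines $\sin(x\sin x^j)$ and admits the cosines $\cos x^j$.

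By Theorem 1, Assumption 2 cannot be added to the first assertion. With one more variable, however, we can remove all the unwanted stationary points.

**Theorem 8** Let $n\ge2$. From $m$ one can compute $f_m\in\mathcal S_n$ with the following properties.

(1) $f_m$ is coercive and has finitely many stationary points.

(2) The origin is a local minimizer of $f_m$ with positive definite Hessian, and $f_m(0)=0$.

(3) If $m\notin H$, then the origin is the only stationary point of $f_m$, and so it is the unique global minimizer.

(4) If $m\in H$, then $\min f_m\le-1$.

**Proof.** It suffices to treat $n=2$, since we may then add $x_3^2+\dots+x_n^2$. Let $g=g_m\in\mathcal S_1$ be given by Theorems 4 and 5, and put

$$f_m(x,t)=x^2+t^4+2t^2g(x).$$

There is a constant $c\ge0$ with $g(x)\ge x^2-c$. So $f_m\ge x^2+t^4-2ct^2$, and $f_m$ is coercive. Its stationary points are the solutions of

$$x+t^2g'(x)=0,\qquad t\,(t^2+g(x))=0.$$

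If $t=0$, then $x=0$. The Hessian at the origin is $\mathrm{diag}(2,4g(0))$, and $g(0)\ge1$. This proves property 2.

If $t\ne0$, then $g(x)=-t^2<0$. For $m\notin H$ this is impossible, which proves property 3. In general it implies

$$x^2<c,\qquad x-g(x)g'(x)=0.$$

The analytic function $x-gg'$ is not identically zero, since otherwise $g^2-x^2$ would be constant, contrary to $g\ge x^2-c$. So it has finitely many zeros with $x^2\le c$. Each of them gives at most two values of $t$, which completes the proof of property 1.

Finally, let $m\in H$. Take $x$ with $g(x)\le-1-x^2$, and put $t=\sqrt{-g(x)}$. Then

$$f_m(x,t)=x^2-g(x)^2\le x^2-(1+x^2)^2\le-1. \qquad\square$$

Thus the question asked at each iteration of a filled function method, whether a point lower than the current local minimizer exists, is undecidable in $\mathcal S_2$ under Assumptions 1 and 2.

For linear phases we have the following result under Assumption 1 alone.

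**Theorem 9** Let $\nu$ be as in Theorem 3, and let $\theta$ be a real algebraic integer of degree $d\ge\nu$, for example $2^{1/\nu}$. Consider the coercive functions $f$ on $\mathbb R^2$ that are polynomials over $\mathbb Q[\theta,\sin1,\cos1]$ in $x_i$, $\sin\theta^jx_i$ and $\cos\theta^jx_i$, where $i=1,2$ and $0\le j<d$. For these functions no algorithm can distinguish $\min f\ge1$ from $\min f\le-1$.

**Proof.** Apply Theorem 4 to the phases of Theorem 6, with $K=\mathbb Q[\theta,\sin1,\cos1]$. $\square$

### 6.2 Boxes and stopping rules

For a coercive function, grid searches on growing boxes with shrinking mesh converge to the global minimal value. So asymptotic convergence is available, and the obstacle is the decision to stop. A randomized rule does not remove this obstacle. By a randomized algorithm we mean a Turing machine with access to a fair coin.

**Corollary 1** Let $n\ge2$. For each of the following tasks, there is no deterministic or randomized algorithm that, for every $f\in\mathcal S_n$ satisfying Assumptions 1 and 2, stops with a correct answer with probability greater than $1/2$:

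(a) find a box with rational corners that contains a global minimizer;

(b) find a rational number within $1/3$ of the global minimal value;

(c) given that the origin is a local minimizer, decide whether it is a global minimizer.

For $n=1$ the same holds for (a) and (b) if only Assumption 1 is imposed.

**Proof.** Run such an algorithm on the function $f_m$ of Theorem 8. In case (a), follow it by a grid search that finds the minimal value on the box within $1/3$. In cases (a) and (b), guess that $m\in H$ if the number obtained is less than $-1/2$, and that $m\notin H$ otherwise. In case (c), guess that $m\in H$ exactly when the answer is negative. A correct output gives a correct guess.

We now use the standard argument of [3]. Simulate the algorithm on all finite sequences of coin tosses, for increasing running times, until one of the two guesses has accumulated probability greater than $1/2$. This eventually happens for the correct guess, and it never happens for the wrong one. So $H$ would be recursive, a contradiction.

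For $n=1$, use the coercive functions $g_m$ of Theorem 7 in place of $f_m$. $\square$

## 7 Conclusions

For functions in $\mathcal S_n$ that are coercive and have finitely many local minimizers, an algorithm can reduce unconstrained global minimization to the box constrained problem if and only if $n=1$. For $n\ge2$ the domain required by the filled function method exists but cannot be computed. No stopping rule is correct with probability greater than $1/2$ on all such functions. Under coercivity alone the reduction is impossible already for $n=1$.

The exponents $j$ in our examples belong to a fixed finite set, but they are large, and we give no uniform bound for the number of stationary points. We have not lowered the number of variables needed when only sines of the coordinates themselves occur, as in [17]. For linear phases with algebraic frequencies, Theorem 9 treats two variables under Assumption 1, and we do not know whether Assumption 2 can be added there. In one variable, the existence of zeros for linear phases and algebraic data is a case of the continuous Skolem problem [1], which our results do not settle.
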